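\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ex}[1]{\medskip\noindent-- \textit{#1} --\par\nopagebreak}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\allowdisplaybreaks

\title{Distribution-free convergence speed of MLE to information projection:
Classification of the models with risk $p/(2n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a $p$-dimensional model is fitted to a sample of size $n$ from a distribution outside the model, the Kullback--Leibler risk of the maximum likelihood estimator (MLE) relative to the information projection has the leading term $T/(2n)$. The coefficient $T$ equals $p$ for a correct model, and in general depends on the true distribution. Here, all regular models for which it does not depend on the true distribution are determined, in every dimension and on an arbitrary sample space. Up to sufficiency, they are the ``cascades'': $p$ coins are visited in order, and an affine function of the earlier outcomes decides whether each coin is tossed. The first variation of $T$ is the mean curvature of the model in the Fisher--Rao geometry, and the cascades are also shown to be the only exponential families that are minimal submanifolds. Consequently, the information criteria of Takeuchi and Akaike coincide for an exponential family exactly when it is a cascade, and for a hierarchical log-linear model exactly when it is decomposable. For cascades, a sample size criterion valid for every $n$ is given.
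\end{abstract}

\noindent MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62B11, 62E10, 62H17

\section{Introduction}

A parametric model seldom contains the distribution that generated the data. The MLE then estimates the information projection, the member of the model closest to the true distribution. Sheena \cite{Sheena} expanded the risk of this estimation and, by comparing it with a threshold, obtained the ``$p-n$ criterion'' for whether a sample is large enough for a model. In spite of its name, the criterion involves more than $p$ and $n$. Its leading term $T/(2n)$ contains the unknown true distribution, and must be estimated from data.

A sample size, however, is often chosen before any data exist, and one would then like to replace $T$ by $p$. This is legitimate for the multinomial model of \cite[Example 4]{Sheena}, whereas in the other theoretical examples of that paper $T$ can be larger or smaller than $p$. The following questions arise:
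\begin{enumerate}
\item for which models is $T$ insensitive, to first order, to a small misspecification;
\item for which models is $T=p$, whatever the true distribution may be;
\item what can be guaranteed for such models at a finite sample size.
\end{enumerate}
The main result, Theorem \ref{main}, is a complete answer to the second question. Nothing beyond regularity is assumed of the model. The constancy of $T$ forces it to be an exponential family, then forces its sufficient statistic to take at most $2^p$ values, and finally determines it as a sequence of $p$ coin tosses.

The coefficient $T$ is built from the sandwich covariance of the MLE (White \cite{White}), and for an exponential family it is the penalty of Takeuchi \cite{Takeuchi}. The effect of misspecification on such traces has been evaluated model by model; see Burnham and Anderson \cite[Chapter 7]{BA} and, for logistic regression, Chardon, Lerasle and Mourtada \cite{CLM}. The inverse problem, of recovering the model from the absence of this effect, does not appear to have been studied.

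The closest characterization is that of Nagaoka \cite{Nagaoka}, who identified geometrically the models on a finite set that are equivalent to a multinomial model. These form a small subclass of the models found here (Corollary \ref{chisq}). Two known facts also reappear as special aspects of the problem. One is the skewness--kurtosis inequality of M\'ori, Rohatgi and Sz\'ekely \cite{MRS}; the exponential families that attain equality at every parameter are determined below. The other is the minimality of the manifold of rank-one tensors, that is, of the independence model (Heaton, Kozhasov and Venturello \cite{HKV}). It is extended below to a classification of all minimal exponential families.

An intermediate step of the proof is a product formula for the MLE. It is an instance of the Horn parametrization of discrete models with rational MLE (Huh \cite{Huh}; Duarte, Marigliano and Sturmfels \cite{DMS}). Log-linear staged trees with such estimators are studied in \cite{CLR,DDPS}, and the supports obtained here are the $0/1$ cases of Nakajima's polytopes (see \cite{DHZ}). Thus the models themselves are of a familiar kind. In the work on rational MLE, finiteness and algebraicity are assumed, whereas here they must be deduced. Moreover, a rational MLE does not suffice for $T=p$ (Example 4).

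\subsection{Framework}

Let $\cM=\{g_\theta=g(\cdot\,;\theta)\mid\theta\in\Theta\}$ be a family of densities with respect to a $\sigma$-finite measure $\mu$. Write $l=\log g(x;\theta)$, and let $l_i$, $l_{ij}$ be its derivatives in $\theta$. Expectation under $g_\theta$ is denoted by $E_\theta$, expectation under the true density $g$ by $E$, and the Kullback--Leibler divergence by $D[g_1\,|\,g_2]=\int g_1\log(g_1/g_2)\,d\mu$. The model is assumed to be regular in the following sense.
\begin{description}
\item[(R1)] $\Theta\subset\R^p$ is open and connected, $p\ge1$, and $g(x;\theta)$ is positive and $C^2$ in $\theta$.
\item[(R2)] Every $\theta$ has a neighborhood on which the $|l_{ij}|$ are dominated by a $g_\theta$-integrable function. Further, $E_\theta[l_i]=0$, and $G^*=(E_\theta[l_il_j])=(-E_\theta[l_{ij}])$ is finite and positive definite.
\item[(R3)] For every $\theta$ and $\delta>0$, $\inf\{D[g_\theta\,|\,g_{\theta'}]:|\theta'-\theta|\ge\delta\}>0$.
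\end{description}
A density $g$ is called \emph{admissible} if it has a unique information projection $g_{\theta_*}$ in $\cM$, and if at $\theta_*$ the equations $E[l_i]=0$ hold, the matrices
\[
G=(E[l_il_j]),\qquad \tilde G=(-E[l_{ij}])
\]
are finite, and $\tilde G$ is positive definite. For such $g$, put
\begin{equation}\label{defT}
T(g)=\tr\bigl(\tilde G^{-1}G\tilde G^{-1}G^*\bigr).
\end{equation}
This number does not depend on the parametrization. By \cite[Theorem 1]{Sheena}, under moment conditions the estimation risk of the MLE $\hat\theta$ is
\[
E\bigl[D[g_{\theta_*}\,|\,g_{\hat\theta}]\bigr]=\frac{T(g)}{2n}+O(n^{-2}).
\]
In a discrete model the MLE can fall on the boundary, which makes this expectation infinite. There $T(g)$ is understood as the mean of the limit law of $2nD[g_{\theta_*}\,|\,g_{\hat\theta}]$. The classification uses only the definition \eqref{defT}. The model is called \emph{distribution-free} if $T$ is constant on the admissible densities. Since $T(g_\theta)=p$, the constant can only be $p$.

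Small misspecifications are described as follows. Let $V_\theta$ be the span of $1,l_1,\dots,l_p$ at $\theta$, with functions identified $\mu$-almost everywhere. Let $\cH_\theta$ be the space of bounded measurable $h$ such that $E_\theta[hv]=0$ for all $v\in V_\theta$.

\begin{lemm}\label{adm}
If $h\in\cH_\theta$ and $|\epsilon|$ is small, then $(1+\epsilon h)g_\theta$ is admissible, with $\theta_*=\theta$.
\end{lemm}
\begin{proof}
See Section \ref{pf_general} of the Appendix.
\end{proof}

Section \ref{sec_risk} gives the classification, treating a general model in Section \ref{sec_gen} and an exponential family in Section \ref{sec_exp}. Section \ref{sec_crit} contains the finite-sample criterion and the application to contingency tables. Section \ref{sec_tic} concerns the total risk and the information criteria.

\section{Distribution-Free Risk for General Case and Exponential Family}\label{sec_risk}

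A nonempty subset $A$ of a set $S\subset\R^k$ is called an \emph{affine event} if its indicator $1_A$ is the restriction to $S$ of an affine function. Start from the one-point set $S_0=\R^0$. For $k=1,\dots,p$, choose an affine event $B_k$ of $S_{k-1}$, with indicator $b_k(y_1,\dots,y_{k-1})$, and put
\begin{equation}\label{cset}
S_k=(S_{k-1}\times\{0\})\cup(B_k\times\{1\}).
\end{equation}
The set $S_p$, which affinely spans $\R^p$, is called a \emph{cascade set}. It carries the distributions
\begin{equation}\label{casc}
q_t(y)=\prod_{k=1}^p t_k^{\,y_k}(1-t_k)^{\,b_k(y)-y_k},\qquad t\in(0,1)^p.
\end{equation}
In words, the $k$th coin is tossed if $b_k=1$, and $y_k=1$ records that it was tossed and showed heads.

The function $\log q_t$ is affine, and its coefficient of $y_k$ is $\log(t_k/(1-t_k))$ plus a function of $t_{k+1},\dots,t_p$. Hence these coefficients give a diffeomorphism of $(0,1)^p$ onto $\R^p$, and \eqref{casc} lists all the distributions on $S_p$ with an affine logarithm. On a general sample space, a \emph{cascade} is a model
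\[
g(x;t)=r(x)\,q_t(Y(x)),
\]
where $Y$ takes values in $S_p$, $r>0$, and $\int_{\{Y=y\}}r\,d\mu=1$ for each $y\in S_p$.

\begin{theo}\label{main}
For a regular model, the following statements are equivalent.
\begin{itemize}
\item[(a)] $T(g)=p$ for every admissible $g$.
\item[(b)] For every $\theta$ and $h\in\cH_\theta$, the function $\epsilon\mapsto T((1+\epsilon h)g_\theta)$ is constant near $0$.
\item[(c)] After a $C^2$ change of parameter, and up to a null set, $\cM$ is a cascade with $t$ restricted to an open subset of $(0,1)^p$.
\end{itemize}
\end{theo}

The theorem is deduced in Section \ref{sec_exp}. In particular, no model whose likelihood ratios are continuously distributed is distribution-free.

\ex{Example 1: Small Cascades}
Independent coins correspond to $b_k=1$, and the multinomial model to $b_k=1-y_1-\dots-y_{k-1}$. The choice
\[
(b_1,\dots,b_5)=(1,\ y_1,\ 1-y_1,\ y_2+y_3,\ 1-y_2-y_3)
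\]
gives an inhomogeneous binary Markov chain observed at three times. Up to affine equivalence, the cascade sets are the vertex sets of a segment for $p=1$; of a triangle or a square for $p=2$; and of a tetrahedron, a square pyramid, a triangular prism or a cube for $p=3$.

\subsection{Distribution-Free Risk for General Case}\label{sec_gen}

Let $(g^{*ij})$ be the inverse of $G^*$, and define
\[
Q_\theta=\sum_{i,j}g^{*ij}\,(l_il_j+2l_{ij}).
\]

\begin{theo}\label{general}
Let $\cM$ be regular.
\begin{itemize}
\item[(1)] For $h\in\cH_\theta$,
\begin{equation}\label{firstvar}
T((1+\epsilon h)g_\theta)=p+\epsilon E_\theta[hQ_\theta]+O(\epsilon^2).
\end{equation}
The linear term vanishes for every $h\in\cH_\theta$ if and only if $Q_\theta\in V_\theta$.
\item[(2)] If (b) of Theorem \ref{main} holds, then, after a $C^2$ change of parameter, $\cM$ is an open part of a $p$-dimensional exponential family.
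\end{itemize}
\end{theo}
\begin{proof}
See Section \ref{pf_general} of the Appendix.
\end{proof}

Part (1) has a geometric meaning. Suppose that $\theta\mapsto\psi=\sqrt{g_\theta}$ is a $C^2$ map into the unit sphere of $L^2(\mu)$. The induced metric is $G^*/4$, and $\partial_i\partial_j\psi=\frac14(l_il_j+2l_{ij})\psi$. The trace of the second fundamental form is therefore the component of $Q_\theta\psi$ orthogonal to $V_\theta\psi$. Thus $T$ is stationary at the model exactly when the model is a minimal submanifold of the sphere. This answers the first question of the Introduction.

\ex{Example 2: Great Circle Model}
On $[0,1]$, let $g(x;\theta)=(\cos\theta+\sqrt2\sin\theta\cos\pi x)^2$ with $|\theta|$ small. Here $\partial_\theta^2\psi=-\psi$, so that $l_1^2+2l_{11}=-4$. Hence $G^*=4$, $G=2\tilde G-4$, and
\[
T(g)=1-(1-4/\tilde G)^2 .
\]
This coefficient is stationary at the model, but by Theorem \ref{main} it is not constant. For curved models, the first two questions have different answers.

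\ex{Example 3: Collider Model}
Let $X_1,X_2$ be independent binary variables, and let the binary variable $X_3$ depend on them arbitrarily. This model consists of $p=6$ coins, but the last four are selected by products such as $x_1x_2$, which are not affine. With the head probabilities as parameters, $\tilde G$ and $G^*$ are diagonal, and $G$ has the same diagonal as $\tilde G$. In terms of the true marginal probabilities,
\[
T(g)=2+\sum_{a,b\in\{0,1\}}\frac{P(X_1=a)P(X_2=b)}{P(X_1=a,X_2=b)},
\]
which is unbounded. On the other hand, $\tr(\tilde G^{-1}G)=6$ for all admissible $g$. Theorem \ref{main} is therefore specific to the coefficient \eqref{defT}, and fails for Takeuchi's trace.

\subsection{Distribution-Free Risk for Exponential Family}\label{sec_exp}

Now let
\[
g(x;\theta)=g_0(x)\exp\bigl(\theta\cdot\xi(x)-\Psi(\theta)\bigr),
\]
where $g_0$ is a positive density and $\Theta\ne\emptyset$ is the interior of the natural parameter space. Let $\nu$ be the law of $\xi$ under $g_0$, and let $S\subset\R^p$ be its closed support, which is assumed not to lie in a hyperplane. Such a family is regular. With $\eta=\nabla\Psi(\theta)$, put
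\[
M_\theta(y)=(y-\eta)^\top\ddot\Psi(\theta)^{-1}(y-\eta).
\]
Since $\tilde G=G^*=\ddot\Psi$,
\begin{equation}\label{Texp}
T(g)=E[M_{\theta_*}(\xi)],\qquad Q_\theta=M_\theta(\xi)-2p.
\end{equation}
The family is thus a minimal submanifold at $\theta$ when $M_\theta$ agrees with an affine function $\nu$-almost everywhere or, equivalently by continuity, on $S$.

\begin{theo}\label{expo}
For an exponential family, the following statements are equivalent.
\begin{itemize}
\item[(i)] For all $\theta$ in some nonempty open set, $M_\theta$ agrees on $S$ with an affine function.
\item[(ii)] $S$ is finite, and there are a collection $\cA$ of affine events of $S$ and nonzero real numbers $m_A$ such that every measure $q=e^f\nu$ with $f$ affine satisfies
\begin{equation}\label{prod}
q(y)=\prod_{A\in\cA:\ y\in A}q(A)^{m_A},\qquad y\in S.
\end{equation}
\item[(iii)] The family is a cascade, with $Y$ an invertible affine function of $\xi$.
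\item[(iv)] $T(g)=p$ for every admissible $g$.
\end{itemize}
\end{theo}
\begin{proof}
The main implications, (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii), are proved in Sections \ref{pf_prod} and \ref{pf_casc} of the Appendix. The implication (iv)$\Rightarrow$(i) follows from Theorem \ref{general}(1) and \eqref{Texp}.

For (iii)$\Rightarrow$(iv), consider any law of $Y$ on $S_p$ that satisfies the score equations at some $t\in(0,1)^p$. These equations are $E[Y_k]=t_kE[b_k(Y)]$. As $b_k$ is affine in the earlier coordinates, they determine all the means recursively. Consequently,
\begin{equation}\label{pik}
E[b_k(Y)]=E_t[b_k(Y)]=:\pi_k>0,\qquad E[Y_k]=\pi_kt_k.
\end{equation}
In the parameter $t$, one has $l_{jk}=0$ for $j\ne k$. Since $y_k$ and $b_k-y_k$ are indicators of disjoint events,
\[
l_k^2=-l_{kk}=\frac{y_k}{t_k^2}+\frac{b_k-y_k}{(1-t_k)^2}.
\]
Thus $\tilde G=G^*$ is diagonal with entries $\pi_k/(t_k(1-t_k))$, and $G$ has the same diagonal. It follows that $T=p$.
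\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{adm} gives (a)$\Rightarrow$(b). Under (b), Theorem \ref{general}(2) shows that $\cM$ is an open part of an exponential family, and Theorem \ref{general}(1) shows that this family satisfies (i). Theorem \ref{expo} then gives (c). Finally, the calculation for (iii)$\Rightarrow$(iv) uses only the score equations, so it also proves (c)$\Rightarrow$(a).
\end{proof}

For every other exponential family, the value $p$ can fail in both directions. Let $w=\ddot\Psi^{-1/2}(\xi-\eta)$, and define $\gamma(\theta)\ge0$ by
\[
\gamma(\theta)^2=E_\theta|w|^4-p^2-\bigl|E_\theta[|w|^2w]\bigr|^2 .
\]
The nonnegativity of the right-hand side is the inequality of \cite{MRS}.

\begin{coro}\label{gamma}
For an exponential family and an admissible $g$ with $g/g_{\theta_*}\in L^2(g_{\theta_*})$,
\[
|T(g)-p|\le\gamma(\theta_*)\,\bigl(E_{\theta_*}[(g/g_{\theta_*}-1)^2]\bigr)^{1/2}.
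\]
For a cascade, $\gamma\equiv0$. Otherwise $\gamma(\theta)>0$ for almost every $\theta$. For each such $\theta$, both $T(g)>p$ and $T(g)<p$ occur with $\theta_*=\theta$ and $\sup|g/g_\theta-1|$ arbitrarily small.
\end{coro}
\begin{proof}
The component of $M_\theta(\xi)=|w|^2$ orthogonal to $V_\theta$ is
\[
M^\perp=|w|^2-p-w\cdot E_\theta[|w|^2w],
\]
and its norm in $L^2(g_\theta)$ is $\gamma(\theta)$. By \eqref{Texp}, $T(g)-p=E_{\theta_*}[(g/g_{\theta_*}-1)M^\perp]$, and the Cauchy--Schwarz inequality applies. By Theorem \ref{expo}, $\gamma\equiv0$ exactly for cascades. In the other cases, the real-analytic function $\gamma^2$ vanishes only on a null set. Where $\gamma>0$, some $h$ gives a nonzero linear term in \eqref{firstvar}, and $\epsilon$ may have either sign.
\end{proof}

\ex{Example 4: Hardy--Weinberg Model}
Let $\xi$ be binomial with two trials and success probability $t$. The MLE is linear in the data. Nevertheless $\gamma\equiv1$, and a population with inbreeding coefficient $F$ has
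\[
T=\frac{\mathrm{Var}(\xi)}{2t(1-t)}=1+F.
\]
It is essential in a cascade that no coin is tossed twice.

\medskip
The limit law of $2nD[g_{\theta_*}\,|\,g_{\hat\theta}]$ is that of $\sum_i\omega_iZ_i^2$, where the $Z_i$ are independent standard normal variables and the $\omega_i$ are the eigenvalues of the matrix in \eqref{defT}. One may ask that this whole law be free of $g$.

\begin{coro}\label{chisq}
For a regular model, the law of $\sum_i\omega_iZ_i^2$ is the same for all admissible $g$ if and only if (c) holds with $|S_p|=p+1$, that is, with a multinomial model for $Y$.
\end{coro}
\begin{proof}
A common law must be $\chi^2_p$. Its mean and variance give $\sum\omega_i=\sum\omega_i^2=p$. Hence (c) holds and all $\omega_i=1$, so that $G=G^*$ for every admissible $g$. By Lemma \ref{adm}, each product $Y_iY_j$ is orthogonal to $\cH_\theta$, and so is affine on $S_p$. The affine functions then form an algebra that separates the points of $S_p$. It contains every function, whence $|S_p|=p+1$. Conversely, in that case $Y$ has the same law under $g$ and $g_{\theta_*}$, so $G=\tilde G=G^*$.
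\end{proof}

\section{Criterion for Model Dimension and Sample Size}\label{sec_crit}

\subsection{$p-n$ criterion for a cascade}

The hypothesis of Theorem \ref{main} concerns only the leading term of the risk. Through the classification, it has consequences for every $n$. For a sample $X_1,\dots,X_n$, let
\[
N_k=\sum_{i=1}^n b_k(Y(X_i)),\qquad H_k=\sum_{i=1}^n Y_k(X_i)
\]
be the numbers of tosses and of heads of the $k$th coin. The MLE is $H_k/N_k$. To keep the risk finite, it is replaced below by Laplace's rule, whose analysis for a single coin is classical (see, e.g., \cite{MG}).

\begin{theo}\label{finite}
Let the model be a cascade, and let $g$ be admissible with projection $g_t$. If each $\tilde t_k\in(0,1)$ is a function of $(N_k,H_k)$, then, for every $n$, the risk $E[D[g_t\,|\,g_{\tilde t}]]$ is the same under sampling from $g$ as under sampling from $g_t$. For $\tilde t_k=(H_k+1)/(N_k+2)$,
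\begin{equation}\label{lap}
E\bigl[D[g_t\,|\,g_{\tilde t}]\bigr]\le\frac{p}{n+1}.
\end{equation}
\end{theo}
\begin{proof}
See Section \ref{pf_finite} of the Appendix.
\end{proof}

As in \cite{Sheena}, a threshold can be set through the Bayes error rate $Er[g_1\,|\,g_2]=\frac12\int\min(g_1,g_2)\,d\mu$. Pinsker's inequality states that $Er\ge\frac12-\sqrt{D/8}$. Together with \eqref{lap} and Jensen's inequality, this gives the following criterion, which involves neither an estimated quantity nor a remainder term.
\begin{description}
\item[Criterion for a cascade] For Laplace's rule and every admissible $g$,
\[
\frac{p}{n+1}\le8\alpha^2\quad\Longrightarrow\quad E\bigl[Er[g_t\,|\,g_{\tilde t}]\bigr]\ge\frac12-\alpha .
\]
\end{description}

\subsection{Example -- contingency tables --}

Let $x=(x_1,\dots,x_s)$ consist of categorical variables, each with at least two levels. Let $\Gamma$ be a simplicial complex on $\{1,\dots,s\}$ that contains every singleton. The hierarchical log-linear model of $\Gamma$ consists of the distributions whose logarithm is a sum of functions of $x_C$, $C\in\Gamma$.

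Call a variable a \emph{leaf} if it belongs to exactly one maximal face. The complex is \emph{decomposable} if all its variables can be removed by successive deletion of leaves. This is one of the usual equivalent definitions \cite{BFMY}; it means that $\Gamma$ is the clique complex of a chordal graph.

\begin{coro}\label{hier}
A hierarchical log-linear model is distribution-free if and only if it is decomposable.
\end{coro}
\begin{proof}
See Section \ref{pf_hier} of the Appendix.
\end{proof}

For example, a model of conditional independence in a three-way table has $T=p$ however badly it fits. For the model of no three-way interaction, Corollary \ref{gamma} applies, and $p/(2n)$ is neither an upper nor a lower bound for the leading term.

\section{Total Risk and Information Criteria}\label{sec_tic}

For an exponential family, the total divergence splits by the Pythagorean identity into an approximation part and an estimation part. For a cascade and Laplace's rule, \eqref{lap} therefore gives
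\[
E\bigl[D[g\,|\,g_{\tilde t}]\bigr]\le D[g\,|\,g_t]+\frac{p}{n+1}.
\]
Takeuchi's criterion (TIC) estimates the total risk with the penalty $\tr(\ddot\Psi(\hat\theta)^{-1}\hat\Sigma)$, where $\hat\Sigma$ is the empirical covariance matrix of $\xi$. Akaike's criterion (AIC) uses $p$ instead, a step normally justified by assuming that the model is correct. The families that need no such assumption can now be listed.

\begin{coro}
For an exponential family, TIC equals AIC for every $n$ and almost every sample with $\hat\theta\in\Theta$ if and only if the family is a cascade.
\end{coro}
\begin{proof}
For a cascade, apply the calculation for (iii)$\Rightarrow$(iv) to the empirical law of $Y$. Conversely, under sampling from an admissible $g$, almost surely $\hat\theta\in\Theta$ for large $n$, and the penalty converges to $T(g)$ by the law of large numbers. Hence $T(g)=p$, and Theorem \ref{expo} applies.
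\end{proof}

Two variants of the problem are not settled here. One is the constancy of Takeuchi's trace for curved models, where Example 3 shows that further models occur. The other is regression with a prescribed law of the covariates, where the true distribution ranges over a smaller class than in Theorem \ref{main}.

\section{Appendix}

\subsection{Proof of Lemma \ref{adm} and Theorem \ref{general}}\label{pf_general}

\textit{Admissibility.}
Assume $|h|\le1$ and $|\epsilon|\le1/2$, and let $g=(1+\epsilon h)g_\theta$. This is a density with $E[l_i]=0$ at $\theta$, and $G$, $\tilde G$ are finite. Put $\Lambda(\theta')=l(\theta)-l(\theta')$. By (R2), the Hessian of $\theta'\mapsto E[\Lambda(\theta')]$ is positive definite on a fixed small ball around $\theta$, for all small $\epsilon$. Its gradient vanishes at $\theta$, so $E[\Lambda(\theta')]>0$ on the punctured ball.

Outside the ball, $\Delta=E_\theta[\Lambda(\theta')]$ is bounded away from zero by (R3). The negative part of $\Lambda$ has $g_\theta$-expectation at most $E_\theta[e^{-\Lambda}]=1$. Thus
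\[
E[\Lambda(\theta')]\ge(1-|\epsilon|)\Delta-2|\epsilon|,
\]
which is positive for small $\epsilon$, uniformly outside the ball. This proves Lemma \ref{adm}.

\medskip\noindent\textit{First variation.}
For this $g$,
\[
G=G^*+\epsilon K,\quad \tilde G=G^*+\epsilon J,\qquad K=(E_\theta[hl_il_j]),\quad J=(-E_\theta[hl_{ij}]).
\]
The derivative of $T$ at $\epsilon=0$ is $\tr(G^{*-1}(K-2J))=E_\theta[hQ_\theta]$. Moreover, for $\varphi\in L^1(g_\theta)$,
\begin{equation}\label{annih}
E_\theta[h\varphi]=0\ \text{ for all }h\in\cH_\theta\quad\Longleftrightarrow\quad\varphi\in V_\theta .
\end{equation}
Indeed, a linear functional on the bounded functions that vanishes on the common kernel of finitely many functionals is a linear combination of them. This proves (1).

\medskip\noindent\textit{Vanishing of $J$.}
Assume (b), and fix $\theta$ and $h$. By a linear change of parameter, suppose that $G^*=I$ and $J=\mathrm{diag}(e_1,\dots,e_p)$. Then
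\[
T=\sum_{i=1}^p\frac{1+\epsilon K_{ii}}{(1+\epsilon e_i)^2}.
\]
This rational function of $\epsilon$ equals $p$ near $0$, and hence identically. As $\epsilon\to\infty$, it has the form
\[
\#\{i:e_i=0\}+\epsilon\sum_{i:\,e_i=0}K_{ii}+o(1).
\]
Therefore all $p$ of the $e_i$ are zero. Since $h$ was arbitrary, \eqref{annih} gives
\begin{equation}\label{flat}
l_{ij}=a_{ij}(\theta)+\sum_kc_{ij}^k(\theta)\,l_k\qquad\text{almost everywhere, for each }\theta.
\end{equation}

\medskip\noindent\textit{Integration.}
Equation \eqref{flat} says that the curvature of Efron \cite{Efron} vanishes. That this characterizes exponential families is classical, and the argument under (R1)--(R3) is as follows.

Fix $\theta_0$. By (R2), $\theta\mapsto l(\theta)-l(\theta_0)$ is a $C^2$ map from a ball around $\theta_0$ into $L^1(g_{\theta_0})$. The functions $1,l_1,\dots,l_p$ are linearly independent at each $\theta$, so the coefficients in \eqref{flat} are continuous. For $h\in\cH_{\theta_0}$, the functions $\varphi_i(\theta)=E_{\theta_0}[h\,l_i(\theta)]$ satisfy
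\[
\partial_j\varphi_i=\sum_kc_{ij}^k\varphi_k,\qquad\varphi_i(\theta_0)=0.
\]
Uniqueness for linear differential equations along rays gives $\varphi_i=0$ on the ball. It follows that $E_{\theta_0}[h(l(\theta)-l(\theta_0))]=0$ there as well. By \eqref{annih}, $V_\theta=V_{\theta_0}$ and $l(\theta)-l(\theta_0)\in V_{\theta_0}$ on the ball. Since $\Theta$ is connected, both statements extend to all of $\Theta$.

With $\xi_i=l_i(\theta_0)$, we obtain
\[
g_\theta=g_{\theta_0}\exp\bigl(\vartheta(\theta)\cdot\xi-c(\theta)\bigr),
\]
where $\vartheta$ and $c$ are $C^2$. By continuity in $\theta$, a single null set serves for all $\theta$. The Jacobian of $\vartheta$ is invertible because $\dim V_\theta=p+1$, and $\vartheta$ is injective by (R3). It is thus a diffeomorphism onto an open set of natural parameters. This proves (2).

\subsection{Proof of the product formula \eqref{prod}}\label{pf_prod}

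The following elementary fact is used here and in Section \ref{pf_casc}.

\begin{lemm}\label{indep}
Let $\phi_1,\dots,\phi_r$ be pairwise nonproportional irreducible real polynomials. If $\sum_jc_j/\phi_j$ vanishes on an open set, or if $\sum_jc_j\log|\phi_j|$ is constant on an open set, then all $c_j=0$.
\end{lemm}
\begin{proof}
In the first case, clearing denominators shows that $\phi_1$ divides $c_1\prod_{j>1}\phi_j$. In the second, differentiate with respect to a variable that occurs in $\phi_1$; then $\phi_1$ divides $c_1(\partial\phi_1)\prod_{j>1}\phi_j$. In both cases $c_1=0$, and the other coefficients are treated alike.
\end{proof}

Assume (i) of Theorem \ref{expo} on an open set $\Theta_0$. The idea is that, after a Legendre transform, (i) implies linear differential equations with constant coefficients.

\medskip\noindent\textit{Step 1: The differential equations.}
Put $d=p+1$ and $\bar y=(1,y)\in\R^d$. For $\lambda=(\lambda_0,\theta)\in\R\times\Theta_0$, let
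\[
Z(\lambda)=\int e^{\lambda\cdot\bar y}\,\nu(dy),\qquad u=\nabla Z(\lambda),\qquad W=\nabla^2Z(\lambda).
\]
The matrix $W$ is positive definite, and $\lambda\mapsto u$ is a diffeomorphism onto an open cone. The function $\Phi(u)=\lambda\cdot u-Z(\lambda)$ satisfies
\[
\nabla\Phi=\lambda,\qquad\nabla^2\Phi=W^{-1}.
\]
A shift of $\lambda_0$ multiplies $u$ and $W$ by the same factor, so $\nabla^2\Phi$ is homogeneous of degree $-1$.

Block inversion gives $\bar y^\top W^{-1}\bar y=(1+M_\theta(y))/Z$. By (i), there is a vector $\beta(u)$ such that
\begin{equation}\label{quad}
\bar y^\top\nabla^2\Phi(u)\,\bar y=\beta(u)\cdot\bar y,\qquad y\in S.
\end{equation}
The vector field $\beta$ is a gradient. Indeed, for $F=\log\det W$, Jacobi's formula and \eqref{quad} give
\[
W\nabla_uF=\nabla_\lambda F=\int\bar y\,(\bar y^\top W^{-1}\bar y)\,e^{\lambda\cdot\bar y}\,\nu(dy)=W\beta,
\]
so that $\beta=\nabla_uF$.

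Choose a basis $\bar y^{(1)},\dots,\bar y^{(d)}$ of $\R^d$ with all $y^{(i)}\in S$. Let $u_1,\dots,u_d$ be the coordinates of $u$ in this basis, and write $\partial_i=\partial/\partial u_i$. Then \eqref{quad} gives $\partial_i^2\Phi=\partial_iF$, and consequently
\begin{equation}\label{pde}
\partial_i\partial_j(\partial_i-\partial_j)\Phi=0,\qquad1\le i,j\le d.
\end{equation}

\medskip\noindent\textit{Step 2: Solution of \eqref{pde}.}
For each nonempty $I\subset\{1,\dots,d\}$, put $L_I(u)=\sum_{i\in I}u_i$. Work on a ball on which no $L_I$ vanishes. We claim that there are constants $m_I$ such that
\begin{equation}\label{Phi}
\Phi=\sum_Im_IL_I\log|L_I|+(\text{an affine function}).
\end{equation}

Let $\mathcal J\subset\R[\zeta_1,\dots,\zeta_d]$ be the ideal generated by the polynomials $\zeta_i\zeta_j(\zeta_i-\zeta_j)$. Modulo $\mathcal J$, two monomials of the same degree that involve the same variables are equal. The forms of degree $d$ therefore span a space of dimension at most $2^d-1$ modulo $\mathcal J$. Put
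\[
P_I(\zeta)=\prod_{i\in I}\zeta_i\prod_{j\notin I}(\zeta_{\min I}-\zeta_j).
\]
At the indicator vector of a set $I'$, all elements of $\mathcal J$ vanish, while $P_I$ equals $1$ if $I'=I$ and $0$ otherwise. Hence the $P_I$ form a basis of the forms of degree $d$ modulo $\mathcal J$.

The polynomials $\zeta_jP_I$ for $j\notin I$, and $(\zeta_i-\zeta_{i'})P_I$ for $i,i'\in I$, belong to $\mathcal J$. By \eqref{pde}, $P_I(\partial)\Phi$ is thus a function of $L_I$ alone. It is homogeneous of degree $1-d$, so it equals $c_IL_I^{1-d}$ for a constant $c_I$. On the other hand, each function $L_{I'}\log|L_{I'}|$ satisfies \eqref{pde}, and
\[
P_I(\partial)\bigl(L_{I'}\log|L_{I'}|\bigr)=
\begin{cases}(-1)^d(d-2)!\,L_I^{1-d},&I'=I,\\0,&I'\ne I.\end{cases}
\]
Take $m_I=(-1)^dc_I/(d-2)!$. The difference $\Phi-\sum_Im_IL_I\log|L_I|$ is annihilated by $\mathcal J$ and by all the $P_I(\partial)$, and hence by every derivative of order $d$. It is therefore a polynomial. Its second derivatives are homogeneous of degree $-1$, so they vanish. This proves \eqref{Phi}.

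\medskip\noindent\textit{Step 3: Finiteness of the support.}
By \eqref{Phi}, for every $a\in\R^d$,
\[
a^\top\nabla^2\Phi(u)\,a=\sum_I\frac{m_IL_I(a)^2}{L_I(u)}.
\]
At the basis vectors, $L_I$ takes the values $0$ and $1$. Hence \eqref{quad} gives $\beta(u)\cdot a=\sum_Im_IL_I(a)/L_I(u)$, first for the basis vectors and then, by linearity, for all $a$. For an arbitrary $y\in S$, equation \eqref{quad} now becomes
\[
\sum_Im_I\,\frac{L_I(\bar y)^2-L_I(\bar y)}{L_I(u)}=0 .
\]
By Lemma \ref{indep}, $L_I(\bar y)\in\{0,1\}$ whenever $m_I\ne0$. The forms $L_I$ with $m_I\neq0$ span the dual space, because $\nabla^2\Phi$ is nonsingular. They thus separate the points of $S$, and $S$ is finite. They are the indicators of distinct affine events, which make up the collection $\cA$.

\medskip\noindent\textit{Step 4: The formula.}
Let $q(y)=e^{\lambda\cdot\bar y}\nu(y)$. If $L_I$ corresponds to $A\in\cA$, then $L_I(u)=q(A)$. Differentiating \eqref{Phi} in the direction $\bar y$, and using $\nabla\Phi=\lambda$, we obtain
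\[
q(y)=C_y\prod_{A\ni y}q(A)^{m_A}
\]
with constants $C_y>0$. This holds for $\lambda$ in an open set and hence, by analyticity, for all $\lambda\in\R^d$. The function $\rho=\sum_{A\in\cA}|1_A-1_A(y)|$ is affine on $S$ and vanishes only at $y$. Take $q=e^{-\tau\rho}\nu/\nu(y)$ and let $\tau\to\infty$. Then $q$ tends to the unit mass at $y$, so $C_y=1$. This proves (ii).

\subsection{Proof that the product formula implies a cascade}\label{pf_casc}

Assume (ii). With $q=\nu$, formula \eqref{prod} shows that $\log\nu$ is affine on $S$. The laws of $\xi$ in the family are then exactly the distributions on $S$ with an affine logarithm. With $r(x)=g_0(x)/\nu(\xi(x))$, statement (iii) follows from the next lemma.

\begin{lemm}
Let $S$ be a finite set that affinely spans $\R^p$. Suppose that \eqref{prod} holds for every $q=e^f$ with $f$ affine, for some affine events $A\in\cA$ and real $m_A\ne0$. Then $S$ is affinely isomorphic to a cascade set.
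\end{lemm}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. The aim is to find the last coin. Formula \eqref{prod} reads $f=\sum_Am_A(\log q(A))1_A$, so the indicators $1_A$ span the affine functions. Using $p$ of them as coordinates, assume that $S\subset\{0,1\}^p$.

\medskip\noindent\textit{Step 1: An inequality.}
If $U$ is a union of members of $\cA$ and $y\in U$, then
\begin{equation}\label{pos}
\sum_{A\in\cA:\ y\in A\subset U}m_A\ge1 .
\end{equation}
To see this, put mass $\delta$ at each point of $U$ and mass $1$ at the other points of $S$. By Birch's theorem \cite{Birch}, every strictly positive measure on $S$ has the same total mass and first moments as some $q=e^f$ with $f$ affine. For this $q$, as $\delta\to0$, the number $q(A)$ has exact order $\delta$ if $A\subset U$, and exact order $1$ otherwise. By \eqref{prod}, $q(y)$ has exact order $\delta^k$, where $k$ is the left-hand side of \eqref{pos}. But $y$ lies in some $A\in\cA$ with $A\subset U$, so $q(y)\le q(A)=O(\delta)$. Hence $k\ge1$.

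\medskip\noindent\textit{Step 2: An equality.}
For a set $A$ of $0/1$ vectors, put $Z_A(z)=\sum_{y\in A}z^y$. With $q(y)=z^y$, formula \eqref{prod} becomes
\begin{equation}\label{mono}
z^y=\prod_{A\ni y}Z_A(z)^{m_A},\qquad z\in(0,\infty)^p.
\end{equation}
The polynomial $Z_A$ has degree at most one in each variable. In any factorization, the factors therefore involve disjoint sets of variables, and they can be scaled so that all their nonzero coefficients equal $1$. Thus an irreducible factor occurs only once, and has the form $\phi=Z_\sigma$, where $\sigma$ is a set of $0/1$ vectors indexed by the variables of $\phi$. Moreover, $\phi$ divides $Z_A$ if and only if $A=\sigma\times R_A$ for some set $R_A$ in the remaining coordinates.

If $\phi$ is not a monomial, then taking logarithms in \eqref{mono} and applying Lemma \ref{indep} gives
\begin{equation}\label{zero}
\sum_{A\in\cA:\ y\in A,\ \phi\mid Z_A}m_A=0,\qquad y\in S.
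\end{equation}

\medskip\noindent\textit{Step 3: Two disjoint members of $\cA$ are translates of each other.}
If all members of $\cA$ are singletons, this is clear, since $|\cA|\ge p+1\ge2$. Otherwise, among the non-monomial irreducible factors of all the $Z_A$, $A\in\cA$, choose $\phi=Z_\sigma$ with the fewest terms. Let $U$ be the union of those $A\in\cA$ for which $\phi\mid Z_A$. Then $U=\sigma\times R$ for some $R$.

Take $y\in U$. By comparing \eqref{pos} with \eqref{zero}, there is an $A\in\cA$ with $y\in A\subset U$ and $\phi\nmid Z_A$. Since $1_A$ is affine, on $\sigma\times R$ it is the sum of a function on $\sigma$ and a function on $R$. If neither were constant, the sum would take at least three values. If the first were constant, $\phi$ would divide $Z_A$. Hence $A=\sigma'\times R$ with $\sigma'\subsetneq\sigma$.

If $|\sigma'|\ge2$, then $Z_{\sigma'}$, and with it $Z_A$, has a non-monomial irreducible factor with at most $|\sigma'|$ terms. This contradicts the choice of $\phi$. Thus $\sigma'$ is a singleton. As $y$ was arbitrary, $\{s\}\times R\in\cA$ for every $s\in\sigma$. Since $|\sigma|\ge2$, the claim follows.

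\medskip\noindent\textit{Step 4: The last coin.}
Let $A_0$ and $A_1=A_0+v$ be the two events. Write $1_A(y)=L_A(\bar y)$ with $L_A$ a linear form on $\R^{p+1}$, and put $v_A=L_A(0,v)$. Then $v_{A_1}=1$ and $v_{A_0}=-1$. For $y\in A_0$ and $q=e^f$,
\[
\frac{q(A_1)}{q(A_0)}=\frac{q(y+v)}{q(y)}=\prod_{A\in\cA}q(A)^{m_Av_A}.
\]
Here $q(A)=L_A(u)$, where $u=\sum_yq(y)\bar y$ ranges over an open set, and the $L_A$ are pairwise nonproportional. Lemma \ref{indep} gives
\begin{equation}\label{last}
m_{A_0}=m_{A_1}=1,\qquad v_A=0\quad\text{for }A\ne A_0,A_1 .
\end{equation}

Let $\Pi:\R^p\to\R^{p-1}$ be a linear map with kernel $\R v$, and put $S'=\Pi(S)$. If $y$ and $y+cv$ belong to $S$ with $c>0$, then $c=1_{A_1}(y+cv)-1_{A_1}(y)$. Thus $c=1$ and $y\in A_0$. The fibers of $\Pi$ in $S$ are therefore the pairs $\{y,y+v\}$ with $y\in A_0$, and the single points outside $B=A_0\cup A_1$.

The affine function $1_B=1_{A_0}+1_{A_1}$ is invariant along $v$, so $B'=\Pi(B)$ is an affine event of $S'$. The affine isomorphism $y\mapsto(\Pi y,1_{A_1}(y))$ maps $S$ onto
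\[
(S'\times\{0\})\cup(B'\times\{1\}),
\]
which has the form \eqref{cset}.

It remains to verify the hypothesis for $S'$. By \eqref{last}, each $A\ne A_0,A_1$ is the preimage in $S$ of the affine event $\Pi(A)$. Given $q'=e^{f'}$ on $S'$ with $f'$ affine, put $q(y)=2^{-1_B(y)}q'(\Pi y)$. Then $\log q$ is affine, the image of $q$ under $\Pi$ is $q'$, and $q(A_0)=q(A_1)=q'(B')/2$. Formula \eqref{prod} for $q$ becomes
\[
q'(y')=q'(B')^{1_{B'}(y')}\prod_{A\ne A_0,A_1:\ y'\in\Pi(A)}q'(\Pi(A))^{m_A}.
\]
After equal events are merged and zero exponents are dropped, this is a formula of the type \eqref{prod} on $S'$. The induction hypothesis completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{finite}}\label{pf_finite}

Let $\mathrm{kl}$ be the divergence between two Bernoulli distributions. From \eqref{casc},
\[
D[g_t\,|\,g_{\tilde t}]=\sum_{k=1}^p\pi_k\,\mathrm{kl}(t_k,\tilde t_k).
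\]
By \eqref{pik}, under both $g$ and $g_t$, the count $N_k$ is binomial $(n,\pi_k)$, and $H_k$ given $N_k$ is binomial $(N_k,t_k)$. Each summand thus has the same law in the two cases, which proves the first assertion.

A binomial $(m,s)$ variable $H$ satisfies
\[
E\Bigl[\frac1{H+1}\Bigr]=\frac{1-(1-s)^{m+1}}{(m+1)s}\le\frac1{(m+1)s}.
\]
Applying this to heads and to tails, together with Jensen's inequality, gives for Laplace's rule
\[
E[\mathrm{kl}(t_k,\tilde t_k)\mid N_k]\le\log\frac{N_k+2}{N_k+1}\le\frac1{N_k+1}.
\]
Applying it to $N_k$ gives $\pi_kE[1/(N_k+1)]\le1/(n+1)$. Summation over $k$ proves \eqref{lap}.

\subsection{Proof of Corollary \ref{hier}}\label{pf_hier}

By Theorem \ref{main}, it suffices to consider strictly positive $g$. Suppose first that $i$ is a leaf, contained in the maximal face $C$, and let $\Gamma'$ be obtained by deleting $i$. A member of the model of $\Gamma$ is the product of a member of the model of $\Gamma'$ and an arbitrary positive conditional table of $x_i$ given $x_{C\setminus i}$. In the corresponding parameters, $\tilde G=G^*$ is block diagonal.

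The diagonal block of $G$ for the conditional table depends only on the $C$-marginal of $g$. This marginal is shared by $g$ and its projection, so that block contributes exactly its dimension to $T$. The other block contributes the coefficient of $\Gamma'$ at the marginal of $g$ on the remaining variables. Hence $\Gamma$ is distribution-free if and only if $\Gamma'$ is, where the model with no variables has $T=p=0$. By induction, it remains to show that a distribution-free $\Gamma$ with at least one variable has a leaf.

Let $\xi(x)$ be the vector of the indicators of all marginal cells of the maximal faces. By Theorem \ref{expo}, the set of its values is affinely isomorphic to a cascade set. In a cascade set, the points $y$ for which $y+(0,\dots,0,1)$ is again in the set form the affine event $B_p\times\{0\}$. There is thus a vector $v\ne0$ such that
\[
A_0=\{w:\ \xi(w)+v=\xi(w')\text{ for some cell }w'\}
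\]
is nonempty, and its indicator is a sum of functions of $w_C$, $C\in\Gamma$.

Choose cells $x,x'$ with $\xi(x')-\xi(x)=v$. Let $I=\{i:x_i\ne x_i'\}$, and let $N$ be the union of the maximal faces that meet $I$. If $\xi(w')-\xi(w)=v$, then $w_C=x_C$ for each such face $C$, because the $C$-part of $v$ has its only negative entry at $x_C$. Conversely, if $w_N=x_N$, then replacing $w_I$ by $x'_I$ adds $v$ to $\xi(w)$. Therefore $A_0=\{w:w_N=x_N\}$.

The indicator of this set has a nonzero mixed difference in all the variables of $N$. Such a difference annihilates every function of $w_C$ with $N\not\subset C$, so $N$ is a face of $\Gamma$. Every maximal face that meets $I$ is contained in $N$, and hence equals $N$. Each element of $I$ is thus a leaf.

\end{document}
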